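\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Root-$n$ Slope Consistency for Multinomial Choice Models\\ with Logarithmically Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logistic regression estimates the slope of a binary choice model, up to scale, at the root-$n$ rate under index dependence of the errors and linearity in expectation of the covariates. Without such conditions, the benchmark is the cube-root rate of maximum score. This paper shows that both conditions can be dropped, at no cost in rate, once the choice set is logarithmically large. Each of $n$ individuals chooses once among $J$ alternatives. There are exchangeable errors and $q\ge0$ random coefficients, whose joint law may depend arbitrarily on the covariates. Under a smoothness condition that holds for mixed logit models with bounded coefficients, $J\ge C(\log n)^{q+1}$ alternatives suffice for a root-$n$ consistent and asymptotically normal estimator, computed in one pass over the data. The order of this threshold is sharp. If $J=o((\log n)^{q+1})$, the minimax rate is $n^{-1/(q+3)+o(1)}$, as it is with two alternatives. With neither the smoothness condition nor random coefficients, the minimax rate is $n^{-1/2}+(nJ)^{-1/3}$.
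\end{abstract}

\section{Introduction}

Logit estimators are popular because they are easy to compute and admit standard inference. Building on Ruud (1983), Chang, Park and Yan (2025) study when they remain valid in binary choice models identified as in Manski (1975, 1985). They show that the quasi-maximum likelihood estimator (QMLE) converges to a multiple of the true slope under two conditions. \emph{Index dependence} lets the error law depend on the covariates only through the index $V$. \emph{Linearity in expectation} requires the mean of the covariates given $V$ to be affine.\footnote{The multiple is positive when $\operatorname{cov}(Y,V)>0$, which is the last inequality in their display (11). This holds if the choice probability increases in $V$, but it does not follow from the median restriction alone. It fails if $V\sim N(1,1)$ and $\E(Y|V)$ equals $1/2$ on $(0,1)$ and $\operatorname{sgn}(V)/20$ elsewhere.} Carson, Sun and Sun (2024) give a multinomial version of Ruud's argument.

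These conditions give up much of the appeal of Manski's model, which allows heteroskedasticity of unknown form and covariates of general shape. Some restriction is unavoidable in the binary case, where the information for the slope is zero (Chamberlain, 1986) and maximum score converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). The available rates for multinomial maximum score (Manski, 1975; Fox, 2007) are also of cube-root order; see Yan and Yoo (2019) and Mukherjee, Banerjee and Ritov (2021). Smoothing helps if the error law varies smoothly with the covariates, but it does not reach $n^{-1/2}$ (Horowitz, 1992). The root-$n$ results known to us for independent observations all restrict the model further.\footnote{Lee (1995) and Ahn, Ichimura, Powell and Ruud (2018) assume index dependence. Liu, Liu, Sasaki and Wan (2026) impose conditions under which a surrogate criterion identifies the slope.}

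This paper shows that a slowly growing number of alternatives can replace both conditions, and it determines how many are needed. We consider $n$ individuals who each choose once among $J$ alternatives and a possible outside option. The errors are exchangeable across alternatives, as in Fox (2007), and $q\ge0$ further characteristics carry random coefficients. The law of the unobservables may depend on all covariates, with no continuity in them. For a nonparametric class that contains mixed logit models with bounded coefficients, we prove that the minimax rate for the slope is
\[
n^{-1/2}\quad\text{if }J\ge C(\log n)^{q+1},
\qquad\qquad
n^{-1/(q+3)+o(1)}\quad\text{if }J=o\big((\log n)^{q+1}\big).
\]
In the first regime our estimator is asymptotically normal with a sandwich variance. For $q=0$, the rate thus moves from cube-root to root-$n$ when $J$ is of order $\log n$. If the choice probabilities are merely Lipschitz in the indices, the transition occurs at $J$ of order $\sqrt n$ instead.

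The idea is to apply the argument for the QMLE inside each individual's menu. By exchangeability, the probability that a given individual picks an alternative is a function of its index, although the function differs across individuals. Index dependence therefore holds within the menu. The menu is also observed in full, so we can remove the part of the covariates that is predictable from the index. This takes the place of linearity in expectation. Partialling out $k$ powers of the index leaves a bias that is exponentially small in $k$.

Several ingredients have precedents. Partialling out is as in Robinson (1988). Exchangeability is combined with symmetric polynomials, for other purposes, by Berry, Levinsohn and Pakes (1995) and Altonji and Matzkin (2005). Moment functions that remove individual heterogeneity exactly or approximately are developed for parametric panel models by Bonhomme (2012) and Dhaene and Weidner (2023). Our first-stage recursion resembles the localized gradient methods for noisy halfspaces of Diakonikolas, Kontonis, Tzamos and Zarifis (2020). We do not use the extreme value approximations of Menzel (2015), and our choice probabilities need not approach the logit form as $J$ grows.

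Section~\ref{sec:prelim} sets out the model and assumptions. Section~\ref{sec:main} presents the estimators and the lower bounds, and Section~\ref{sec:conc} discusses their scope. All proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

An individual chooses the alternative with the largest of the utilities
\begin{equation}\label{model}
Y_0^\ast=U_0,\qquad Y_a^\ast=S_a+X_a'\beta_0+R_a'\gamma+U_a,\quad a=1,\dots,J,
\end{equation}
breaking ties uniformly at random. Here $S_a\in\R$, $X_a\in\R^m$ and $R_a\in\R^q$ are observed, and the unit coefficient on $S_a$ fixes the scale. The random coefficient $\gamma$ and the errors are unobserved. Some errors, but not all, may equal $-\infty$. This covers limited consideration and the absence of an outside option.

Let $W$ collect all covariates, let $X$ be the $J\times m$ matrix with rows $X_a'$, and let $Y\in\{0,1\}^J$ indicate the choice, with $Y=0$ for the outside option. We observe $n$ independent copies of $(Y,W)$. The dimensions $m\ge1$ and $q\ge0$ are fixed, while $J\ge2$ and the law of the data may change with $n$. We write
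\[
d=q+1,\qquad V_a(\beta)=S_a+X_a'\beta,\qquad Z_a(\beta)=(V_a(\beta),R_a')'\in\R^d,
\]
and let $\mathcal B$ be the closed unit ball of $\R^m$. We fix constants $B,K\ge2$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(B,K,m,q)$. Let $\mathcal F_a$ be generated by all covariates other than $(S_a,X_a)$.

\begin{assumption}\label{a:cov}
For every $a$, (a) $\|\beta_0\|\le1/2$, $\|X_a\|\le1$, $|S_a|\le B$ and $R_a\in[-1,1]^q$, (b) given $X_a$ and $\mathcal F_a$, $S_a$ has a density that is at most $K$, and is at least $1/K$ on $[-2,2]$, (c) $\operatorname{var}(X_a|\mathcal F_a)\succeq I/K$, and (d) if $q\ge1$, the density of $R_a$ given the covariates of the other alternatives lies between $1/K$ and $K$ on $[-1,1]^q$.
\end{assumption}

\noindent
Parts (b) and (c) are uniform versions of Manski's support and rank conditions. The vector $X_a$ may be discrete, the covariates may be dependent across alternatives, and no conditional mean is assumed to be linear or continuous.

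\begin{assumption}\label{a:exch}
Given $(W,\gamma,U_0)$, the errors $U_1,\dots,U_J$ are exchangeable.
\end{assumption}

\noindent
This includes the case of Manski (1975), in which $q=0$ and the errors are independent across alternatives with a common law specific to the individual.

For $z=(z_1,\dots,z_J)$ with $z_a=(v_a,r_a')'$, let $\Pi_a(z)$ be the probability, given $W$, that $a$ is chosen when the utilities are $U_0$ and $v_b+r_b'\gamma+U_b$, $b\ge1$. Thus $z$ varies while the law of the unobservables stays fixed at its value given $W$. The observable choice probabilities are $P=\E(Y|W)=\Pi(Z(\beta_0))$. By Assumption~\ref{a:exch}, every permutation $\tau$ satisfies
\begin{equation}\label{equiv}
\Pi_a(z_{\tau(1)},\dots,z_{\tau(J)})=\Pi_{\tau(a)}(z).
\end{equation}
Let $\mathcal Z=([-B-1,B+1]\times[-1,1]^q)^J$. The next two assumptions hold almost surely in $W$.

\begin{assumption}\label{a:lip}
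For all $z,\tilde z\in\mathcal Z$ and $a,b\ge1$, (a) $1/K\le J\Pi_a(z)\le K$ and $J|\Pi_a(z)-\Pi_a(\tilde z)|\le K\|z-\tilde z\|_\infty$, and (b) $J(\Pi_a(z)-\Pi_b(z))\ge(v_a-v_b)/K$ whenever $v_a\ge v_b$ and $r_a=r_b$.
\end{assumption}

\begin{assumption}\label{a:smooth}
Each $\Pi_a$ extends holomorphically to the complex points at sup-norm distance less than $1/K$ from $\mathcal Z$, and $J|\Pi_a|\le K$ there.
\end{assumption}

\noindent
Assumption~\ref{a:lip}(b) quantifies the rank order property on which maximum score rests. Assumption~\ref{a:smooth} concerns the smoothness of the error law for each value of $W$. It says nothing about how that law varies with $W$. Both follow from the presence of a logit component in the errors, as in the mixed logit models of McFadden and Train (2000).

\begin{lemma}\label{l:mixed}
Let $U_a=\xi_a+\sigma\epsilon_a$ for $a=0,\dots,J$, where the $\epsilon_a$ are independent standard Gumbel variables, independent of $(W,\gamma,\sigma,\xi)$. Let $\xi_1,\dots,\xi_J$ be exchangeable given $(W,\gamma,\sigma,\xi_0)$, and put $p_a=e^{\xi_a/\sigma}/\sum_{b=0}^Je^{\xi_b/\sigma}$. If
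\[
\sigma\ge1/K_0,\qquad\|\gamma\|\le K_0,\qquad \E\Big(\sigma^{-1}\sum_{a=1}^Jp_a(1-p_a)\Big|W\Big)\ge1/K_0,
\]
then Assumptions \ref{a:exch}--\ref{a:smooth} hold with some $K$ depending only on $(K_0,B,q)$.
\end{lemma}

\noindent
The last inequality says only that choices respond to the indices. The joint law of $(\gamma,\sigma,\xi)$ given $W$ is otherwise arbitrary.

\section{Slope Consistency}\label{sec:main}

Fix a bandwidth $h\in(0,1]$, an integer $k\ge1$, and a nonrandom partition of $\{1,\dots,J\}$ into groups. Tile $\R^d$ by the half-open cubes of the grid $h\mathbb Z^d$. Given $\beta$, a \emph{cell} consists of the alternatives in one group whose $Z_a(\beta)$ lie in one cube. Let $M(\beta)$ be the $J\times J$ residual matrix of the least squares regression, run separately in each cell, on all polynomials in $Z_a(\beta)$ of degree less than $k$. Our moment function is
\begin{equation}\label{psi}
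\psi(\beta)=X'M(\beta)Y.
\end{equation}
It is the residual covariate vector of the chosen alternative, and it uses the data of one individual only. Let $\dot\Pi$ be the matrix $(\partial\Pi_a/\partial v_b)$ at $Z(\beta_0)$, and let $H(\beta)=\E X'M(\beta)\dot\Pi X$.

\begin{lemma}\label{l:bias}
Let Assumptions \ref{a:cov}--\ref{a:smooth} hold, let $Kh\le1/2$, and let $\beta\in\mathcal B$. Then
\begin{itemize}
\item[(a)] $\|\E(\psi(\beta_0)|W)\|\le2K(Kh)^k$;
\item[(b)] $\|\E\psi(\beta)-H(\beta)(\beta_0-\beta)\|\le C\big(\|\beta-\beta_0\|^2+(Kh)^k\big)$;
\item[(c)] if $\rank(I-M(\beta))\le J/(2K)$ almost surely, then every unit vector $e$ satisfies
\[
\E\|M(\beta)Xe\|^2\ge J/K^2,\qquad e'H(\beta)e\ge K^{-3}-C(h+\|\beta-\beta_0\|).
\]
\end{itemize}
\end{lemma}

\noindent
Part (a) calls for $k$ of order $\log n$. The regression then has on the order of $(\log n)^d$ terms, and part (c) asks that the alternatives outnumber them. This is the source of the threshold.

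To solve the moment condition, we use the recursion
\begin{equation}\label{rec}
b_i=\operatorname{proj}_{\mathcal K}\Big(b_{i-1}+\frac{A}{\mu i}\,\psi_i(b_{i-1})\Big),\qquad i=1,2,\dots,
\end{equation}
where $\psi_i$ is computed from the $i$th individual, $\mathcal K\subset\mathcal B$ is closed and convex, $b_0\in\mathcal K$ is arbitrary, and $A$ is a sufficiently large constant depending only on $(B,K,m,q)$. We first treat the case without Assumption~\ref{a:smooth}. Let $\check\beta_n$ be the $n$th iterate with a single group and
\[
k=1,\qquad h=(nJ)^{-1/(q+3)},\qquad\mu=\min(1,Jh^d),\qquad\mathcal K=\mathcal B.
\]

\begin{theorem}\label{t:lip}
Let $\rho_n=n^{-1/2}+(nJ)^{-1/(q+3)}$, where $n,J\ge2$.
\begin{itemize}
\item[(a)] Under Assumptions \ref{a:cov}--\ref{a:lip}, $\E\|\check\beta_n-\beta_0\|^2\le C\rho_n^2$.
\item[(b)] Let $q=0$ and let $K$ be large enough. For every estimator, there is a model satisfying Assumptions \ref{a:cov}--\ref{a:lip} in which its error is at least $c\rho_n$ with probability at least $1/4$.
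\end{itemize}
\end{theorem}

Under Assumption~\ref{a:smooth}, far fewer alternatives are needed. Let $h\le1/(eK)$ be a sufficiently small constant, let $k=\lceil\log n\rceil$ and $L=k^{d+1}$, and split the alternatives as evenly as possible into $\max(1,\lfloor J/L\rfloor)$ groups. With $N=\lfloor n^{3/4}\rfloor$, we proceed in three stages.
\begin{enumerate}
\item Compute the estimator $\check\beta_N$ of Theorem~\ref{t:lip}, with its own tuning, from the first $N$ individuals.
\item Run \eqref{rec} on the next $N$ individuals, with the present $h$, $k$ and groups, $\mu=1$ and $\mathcal K=\{\beta\in\mathcal B:\|\beta-\check\beta_N\|\le h\}$. Call the result $\tilde\beta$.
\item Let $\bar\psi$ average $\psi_i$ over the remaining individuals, and set $\hat\beta=\tilde\beta+\hat H^{-1}\bar\psi(\tilde\beta)$. The $j$th column of $\hat H$ is $n^{1/4}\big(\bar\psi(\tilde\beta)-\bar\psi(\tilde\beta+n^{-1/4}e_j)\big)$, where $e_j$ is the $j$th coordinate vector.
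\end{enumerate}
This takes $O(nJ(\log n)^C)$ arithmetic operations. Let $H=H(\beta_0)$, $\Omega=\E\psi(\beta_0)\psi(\beta_0)'$ and $\Sigma=H^{-1}\Omega(H^{-1})'$. Define $\hat\Sigma$ in the same way from $\hat H$ and the third-stage average $\hat\Omega$ of $\psi_i(\tilde\beta)\psi_i(\tilde\beta)'$.

\begin{theorem}\label{t:main}
There is a constant $C_\ast$, depending only on $(B,K,m,q)$, with the following property. Along any sequence of models satisfying Assumptions \ref{a:cov}--\ref{a:smooth} with $J\ge C_\ast(\log n)^{q+1}$, the eigenvalues of $\Sigma$ eventually lie in $[c,C]$, $\hat\Sigma-\Sigma\to_p0$, and
\[
\sqrt n\,\Sigma^{-1/2}(\hat\beta-\beta_0)\to_dN(0,I).
\]
\end{theorem}

\noindent
The usual Wald intervals are therefore asymptotically valid uniformly over the class. Linearity in expectation, no longer needed for consistency, returns as a condition under which this robustness is free.

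\begin{corollary}\label{c:eff}
In Theorem~\ref{t:main}, let $q=0$ and $J/\log n\to\infty$. Suppose that the true model is the conditional logit with a fixed scale $\sigma_0$ and no outside option, that the $(S_a,X_a)$ are independent and identically distributed, and that $\E(X_a|V_a(\beta_0))$ is affine. Then $\Sigma-\mathcal I^{-1}\to0$, where $\mathcal I$ is the efficient Fisher information for $\beta$ in the parametric logit model with unknown scale.
\end{corollary}

We now turn to necessity. A change in the slope can be hidden by a change in the error law whenever a smooth function of moderate size can take prescribed values at the $J$ points $Z_a$. The next lemma, which is the main technical step, shows that this rarely fails. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{l:interp}
Let $y_1,\dots,y_J$ be independent draws from a density on $[-1,1]^d$ bounded by $C_0$. Let $\rho\ge1$ and $0<s<d$. There is a random polynomial $p$ with $p(0)=1$ and $p(y_1)=\dots=p(y_J)=0$ such that $\mathcal N(p)=\|p\|_1\rho^{\deg p}$ satisfies
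\[
\E\,\mathcal N(p)^s\le\exp(CJ^{1/d}),
\]
where $C$ depends only on $(C_0,\rho,s,d)$.
\end{lemma}

\begin{theorem}\label{t:lower}
Let $K$ be large enough. For each $\eta>0$ there is a constant $C_\eta$ such that, for all $n,J\ge2$ and every estimator $\bar\beta$,
\[
\PP\Big\{\|\bar\beta-\beta_0\|\ge n^{-1/(q+3)-\eta}\exp\big(-C_\eta J^{1/(q+1)}\big)\Big\}\ge\frac14
\]
in some mixed logit model of the form in Lemma~\ref{l:mixed} that satisfies Assumptions \ref{a:cov}--\ref{a:smooth}. If $q=0$, this model can be taken to have no outside option and finite $U_1,\dots,U_J$.
\end{theorem}

\noindent
If $J=o((\log n)^{q+1})$, the exponential factor is $n^{-o(1)}$. Theorems~\ref{t:lip}(a) and~\ref{t:lower} then show that the minimax rate is $n^{-1/(q+3)+o(1)}$. The order of $J$ in Theorem~\ref{t:main} therefore cannot be reduced.

\section{Concluding Remarks}\label{sec:conc}

Index dependence and linearity in expectation can both be replaced by a choice set of size $(\log n)^{q+1}$. Choice sets of smaller order leave the minimax exponent where it is with two alternatives. The results need exchangeability, which excludes unobserved product quality that varies systematically with an alternative's own characteristics. They also use bounded covariates and, in Lemma~\ref{l:mixed}, bounded random coefficients. Our tuning constants depend on the bounds in the assumptions. We have not determined the best $C_\ast$, or the exact rate when $J$ is a small fixed multiple of $(\log n)^{q+1}$.

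\appendix
\section*{Appendix: Mathematical Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

The matrix $M=M(\beta)$ is an orthogonal projection. It is block diagonal over the cells and annihilates vectors that are constant on cells. Since $\|X\|_F\le\sqrt J$ and $P_a\le K/J$,
\begin{equation}\label{basic}
\|X'Mw\|\le J\|w\|_\infty\quad(w\in\R^J),\qquad
\E\|\psi(\beta)\|^2\le\frac KJ\,\E\|MX\|_F^2\le K.
\end{equation}

\subsection{Proof of Lemma \ref{l:mixed}}

Constants in this proof depend on $(K_0,B,q)$. Assumption~\ref{a:exch} is immediate. With $z_0=0$, we have $\Pi_a=\E(\ell_a|W)$ for
\[
\ell_a(z)=p_ae^{(v_a+r_a'\gamma)/\sigma}\Big/\sum_{b=0}^Jp_be^{(v_b+r_b'\gamma)/\sigma}.
\]
The exponents are bounded on $\mathcal Z$, so $\ell_a\asymp p_a$ and $1-\ell_a\asymp1-p_a$. Exchangeability gives $\E(p_a|W)\le1/J$ and $\E(\sigma^{-1}p_a(1-p_a)|W)\ge1/(K_0J)$. Hence $J\Pi_a\asymp1$.

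On a complex neighborhood of $\mathcal Z$ of small constant radius, the exponents have imaginary parts at most $\pi/3$ in absolute value. The real part of the denominator is then at least half the sum of the moduli of its terms, so $|\ell_a|\le Cp_a$. Dominated convergence gives Assumption~\ref{a:smooth}, and Cauchy's estimate gives the Lipschitz bound.

Finally, let $r_a=r_b$, and let $\tilde z$ be $z$ with $z_a$ and $z_b$ swapped. Then $\Pi_b(z)=\Pi_a(\tilde z)$ by \eqref{equiv}. The derivative of $\ell_a$ along the segment from $\tilde z$ to $z$ is $(v_a-v_b)\sigma^{-1}\ell_a(1-\ell_a+\ell_b)$. Integrating and taking expectations gives Assumption~\ref{a:lip}(b). \qed

\subsection{Proof of Lemma \ref{l:bias}}

Fix $W$ and put $z=Z(\beta)$. For a cell $\mathcal C$, let $\bar z$ be obtained from $z$ by moving all members of $\mathcal C$ to the position of one of them. Then $\bar z\in\mathcal Z$ and $\|z-\bar z\|_\infty\le h$. By Cauchy's estimates, all first and mixed second derivatives of $\Pi_a$, in directions of sup norm at most one, are bounded by $C/J$ on $\mathcal Z$.

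\paragraph{Step 1:} We show that
\begin{equation}\label{kill}
\|X'M\,\Pi(z)\|\le2K(Kh)^k.
\end{equation}
For $a\in\mathcal C$, let $T_a$ be the Taylor polynomial of $\Pi_a$ at $\bar z$ of degree $k-1$ in the variables $(z_b)_{b\in\mathcal C}$. The function $t\mapsto\Pi_a(\bar z+t(z-\bar z))$ is holomorphic and bounded by $K/J$ for $|t|<1/(Kh)$. Therefore
\[
|\Pi_a(z)-T_a(z)|\le2K(Kh)^k/J.
\]

Permutations of $\mathcal C$ fix $\bar z$, so $(T_a)_{a\in\mathcal C}$ inherits \eqref{equiv}. Averaging its monomials over these permutations shows that $a\mapsto T_a(z)$ is a linear combination of the vectors
\[
a\mapsto z_a^{\alpha_0}\sum z_{b_1}^{\alpha_1}\cdots z_{b_l}^{\alpha_l},\qquad|\alpha_0|+\dots+|\alpha_l|<k.
\]
Here the $\alpha_i$ are multi-indices, and the sum is over distinct $b_1,\dots,b_l\in\mathcal C\setminus\{a\}$. Write the sum over $b_l$ as $\sum_{b\in\mathcal C}z_b^{\alpha_l}$, which does not depend on $a$, minus the terms with $b_l\in\{a,b_1,\dots,b_{l-1}\}$. This lowers $l$ by one and does not raise the total degree. By induction, there is a polynomial $Q$ on $\R^d$ of degree less than $k$, with coefficients depending on $z$, such that $T_a(z)=Q(z_a)$ for all $a\in\mathcal C$. The matrix $M$ annihilates this vector on every cell, and \eqref{kill} follows from \eqref{basic}.

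Part (a) is \eqref{kill} at $\beta=\beta_0$. Part (b) follows from \eqref{basic}, \eqref{kill} and
\[
\|P-\Pi(z)-\dot\Pi X(\beta_0-\beta)\|_\infty\le C\|\beta-\beta_0\|^2/J.
\]

\paragraph{Step 2:} We bound the residual variation of $x=Xe$. Fix $a$, and let $M[t]$ be the residual matrix obtained when $V_a(\beta)$ is set to $t$. It is $\mathcal F_a$-measurable, as is $x_b$ for $b\ne a$. Given $X_a$ and $\mathcal F_a$, the density of $V_a(\beta)$ is at least $1/K$ on $[-1,1]$. Assumption~\ref{a:cov}(c) then gives
\begin{equation}\label{resid}
\E\big((Mx)_a^2\big|\mathcal F_a\big)\ge\frac1K\int_{-1}^1\E\big((M[t]x)_a^2\big|\mathcal F_a\big)\,dt\ge\frac1{K^2}\int_{-1}^1M_{aa}[t]^2\,dt.
\end{equation}
This uses only Assumption~\ref{a:cov}. Now $M_{aa}^2\ge1-2(1-M_{aa})$ and $\int_{-1}^1(1-M_{aa}[t])\,dt\le K\E(1-M_{aa}|\mathcal F_a)$. Summing over $a$,
\[
\E\|Mx\|^2\ge K^{-2}\big(2J-2K\,\E\rank(I-M)\big)\ge J/K^2.
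\]

\paragraph{Step 3:} Let $\mathcal C$ have at least two members, and let $\bar D=(\partial\Pi_a/\partial v_b)$ at $\bar z$. By \eqref{equiv}, the diagonal entries of $\bar D$ within $\mathcal C$ are equal, as are its off-diagonal entries within $\mathcal C$. For $b\notin\mathcal C$, the entry $\bar D_{ab}$ is the same for all $a\in\mathcal C$. Hence $(\bar Dx)_a=\lambda_{\mathcal C}x_a+c_{\mathcal C}$ on $\mathcal C$, where $\lambda_{\mathcal C}=\bar D_{aa}-\bar D_{ba}$ for distinct $a,b\in\mathcal C$. Assumption~\ref{a:lip}(b) gives $\lambda_{\mathcal C}\ge1/(KJ)$.

Moreover, $\|(\dot\Pi-\bar D)x\|_\infty\le C(h+\|\beta-\beta_0\|)/J$, and $M$ vanishes on cells with one member. Thus
\[
x'M\dot\Pi x\ge\|Mx\|^2/(KJ)-C(h+\|\beta-\beta_0\|).
\]
Taking expectations and using Step 2 proves (c). \qed

\subsection{Proof of Theorem \ref{t:lip}}\label{s:lip}

\paragraph{Step 1:} We record a standard bound for stochastic approximation; compare Nemirovski, Juditsky, Lan and Shapiro (2009). Suppose that $\beta_0\in\mathcal K$ and that, for all $\beta\in\mathcal K$,
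\begin{equation}\label{drift}
(\beta_0-\beta)'\E\psi(\beta)\ge\mu\big(A^{-1}\|\beta-\beta_0\|^2-\kappa^2\big),\qquad\E\|\psi(\beta)\|^2\le C\mu.
\end{equation}
Projection is nonexpansive, so $\Delta_i=\E\|b_i-\beta_0\|^2$ satisfies
\[
\Delta_i\le(1-2/i)\Delta_{i-1}+2A\kappa^2/i+CA^2/(\mu i^2).
\]
Multiplying by $i(i-1)$ and summing over $2\le i\le n$ yields
\begin{equation}\label{sa}
\Delta_n\le A\kappa^2+CA^2/(\mu n).
\end{equation}

\paragraph{Step 2:} We verify \eqref{drift} for $k=1$. Put $\delta=X(\beta_0-\beta)$, and let $a$ and $b$ share a cell. Replacing $R_b$ by $R_a$ changes $JP_a$ and $JP_b$ by at most $Kh$, and $|V_a(\beta)-V_b(\beta)|\le h$. By Assumption~\ref{a:lip} and \eqref{equiv},
\[
J(P_a-P_b)=\lambda_{ab}(\delta_a-\delta_b)+O(h)\quad\text{for some }\lambda_{ab}\in[1/K,K].
\]
Since $M$ subtracts cell means,
\begin{equation}\label{pairs}
\delta'MP=\sum_{\mathcal C}\frac1{|\mathcal C|}\sum_{\substack{a,b\in\mathcal C\\a<b}}(\delta_a-\delta_b)(P_a-P_b)\ge\frac1J\Big(\frac{\|M\delta\|^2}{2K}-Ch^2\tr M\Big).
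\end{equation}

Given the covariates of the other alternatives, $Z_a(\beta)$ has density at most $K^2$, and at least $K^{-2}$ on $[-1,1]^d$. The trace of $M$ is at most $J$ and at most the number of pairs sharing a cell. Thus $\E\tr M\le CJ\mu$. As $\|MX\|_F^2\le2\tr M$, \eqref{basic} gives $\E\|\psi(\beta)\|^2\le C\mu$.

The grid cubes inside $[-1,1]^d$ have total volume at least one. Each contains an alternative other than $a$ with probability at least $1-(1-h^d/K^2)^{J-1}\ge c\mu$. If $Z_a(\beta)$ is placed in such an occupied cube, then $M_{aa}\ge1/2$. Integrating \eqref{resid} with the help of Assumption~\ref{a:cov}(d) gives $\E\|M\delta\|^2\ge cJ\mu\|\beta-\beta_0\|^2$.

By \eqref{pairs}, condition \eqref{drift} holds with $\kappa=Ch$. Part (a) follows from \eqref{sa}, because $1/(nJh^d)=h^2$.

\paragraph{Step 3:} We set up a two-point argument, which is also used for Theorem~\ref{t:lower}. Let all covariates be independent, with $S_a$, $R_a$ and $X_a$ uniform on $[-2,2]$, $[-1,1]^q$ and $\{\pm m^{-1/2}\}^m$. Assumption~\ref{a:cov} then holds for large $K$. Model 0 has $\beta_0=0$, and Model 1 has $\beta_0=\varepsilon e_1$ with $\varepsilon\le1/2$.

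Suppose that the values of $JP_a$ in the two models differ by $g_a(W)$. Suppose also that $JP_a\ge c$, and that the outside option, if present, has conditional probability at least $c$. The chi-square bound for the Kullback--Leibler divergence of one observation gives
\begin{equation}\label{kl}
\mathrm{KL}\le\frac CJ\sum_{a=1}^J\E g_a^2.
\end{equation}
If $n\,\mathrm{KL}\le1/2$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $1/2$. Every estimator then has error at least $\varepsilon/2$ with probability at least $1/4$ in one of the models; see Tsybakov (2009, Chapter 2).

\paragraph{Step 4:} Let $q=0$. In both models, one alternative drawn uniformly from $\{1,\dots,J\}$ has error $0$, and the other $J-1$ have error $-\infty$. Then $J\Pi_a(z)$ is the conditional distribution function of $U_0$ at $v_a$. In Model 1, take this to be the uniform distribution function $F$ on $[-B-3,B+3]$.

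Call $a$ isolated if $|S_a-S_b|>4\varepsilon$ for all $b\ne a$. In Model 0, take the distribution function $F(v+\tau(v))$, where
\[
\tau(v)=\sum_{a\text{ isolated}}\varepsilon X_{a1}\Big(1-\frac{|v-S_a|}{2\varepsilon}\Big)_+.
\]
The summands have disjoint supports, so $|\tau|\le\varepsilon$ and $|\tau'|\le1/2$. Both models therefore satisfy Assumptions \ref{a:exch} and \ref{a:lip} for large $K$.

We have $g_a=0$ if $a$ is isolated, and $|g_a|\le C\varepsilon$ otherwise. Hence $\mathrm{KL}\le C\varepsilon^2\min(1,J\varepsilon)$. Taking $\varepsilon=c\max(n^{-1/2},(nJ)^{-1/3})$ proves (b). \qed

\subsection{Proof of Theorem \ref{t:main}}

Each group has at most $2L$ members and uses at most $(Ck/h)^d$ regressors. Thus
\begin{equation}\label{rank}
\rank(I-M(\beta))/J\le(Ck/h)^d/\min(J,L).
\end{equation}
Once $h$ is fixed, this is at most $1/(2K)$ for large $C_\ast$ and $n$. Lemma~\ref{l:bias} therefore applies, with $(Kh)^k\le1/n$. We write $l_n$ for a quantity of order $(\log n)^C$.

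\paragraph{Step 1:} By Theorem~\ref{t:lip}(a), the set $\mathcal K$ of the second stage contains $\beta_0$ with probability tending to one. On this event $\|\beta-\beta_0\|\le2h$ on $\mathcal K$, and Lemma~\ref{l:bias} gives
\[
(\beta_0-\beta)'\E\psi(\beta)\ge(K^{-3}-Ch)\|\beta-\beta_0\|^2-C\|\beta-\beta_0\|/n.
\]
Fix $h$ so small that $Ch\le K^{-3}/2$. With \eqref{basic}, this gives \eqref{drift} for $\mu=1$ and $\kappa=C/n$. By \eqref{sa},
\begin{equation}\label{pilot}
\tilde\beta-\beta_0=O_p(n^{-3/8}).
\end{equation}
Lemma~\ref{l:bias}(c) also gives $\|H^{-1}\|\le2K^3$ and $\Omega\succeq(KJ)^{-1}\E X'M(\beta_0)X\succeq K^{-3}I$. Both $H$ and $\Omega$ are bounded, by \eqref{basic}. This proves the claim about the eigenvalues of $\Sigma$.

\paragraph{Step 2:} We show that, for $\beta\in\mathcal B$ and $a,b$ in one group,
\begin{equation}\label{cont}
\E|M_{ab}(\beta)-M_{ab}(\beta_0)|\le l_n\|\beta-\beta_0\|.
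\end{equation}
Change $V_j(\beta_0)$ to $V_j(\beta)$ for one member $j$ of the group at a time. At that step, condition on all covariates except $S_j$, and regard $M_{ab}$ as a function $f$ of $v_j\in[-B-1,B+1]$.

This range splits into $O(1/h)$ intervals on which the cells do not change. On each interval, the entries of the group's regressor matrix are polynomials in $v_j$ of degree less than $k$. Choose a submatrix $G$ whose columns form a basis of the column space for all but finitely many $v_j$. It has at most $2L$ columns, and the group's block of $M$ is $I-G(G'G)^{-1}G'$. Outside a finite set, $f$ is thus a rational function of degree at most $4kL$ on the interval, and $|f|\le1$.

Such a function is constant or takes each value at most $4kL$ times, so its variation is at most $8kL$. Hence $f$ agrees almost everywhere with a function of total variation $O(kL/h)$. After extending $f$ by zero, we get $\int|f(v+t)-f(v)|\,dv\le C|t|kL/h$. The conditional density of $S_j$ is at most $K$, and the shift is at most $\|\beta-\beta_0\|$. Summing over $j$ proves \eqref{cont}.

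Each row of $M$ is supported on one group, and the rows of $\dot\Pi X$ have norm at most $C/J$. It follows from \eqref{cont} that
\begin{equation}\label{cont2}
\|H(\beta)-H\|+\E\|\psi(\beta)-\psi(\beta_0)\|^2\le l_n\|\beta-\beta_0\|.
\end{equation}
With Lemma~\ref{l:bias}(b), this yields
\begin{equation}\label{lin}
\E\psi(\beta)=H(\beta_0-\beta)+O\big(l_n\|\beta-\beta_0\|^2+n^{-1}\big).
\end{equation}

\paragraph{Step 3:} Condition on the first $2N$ observations. With probability tending to one, the $m+1$ points at which $\bar\psi$ is evaluated lie in $\mathcal B$. At each of them, $\bar\psi$ differs from its mean by $O_p(n^{-1/2})$. Thus \eqref{pilot} and \eqref{lin} give $\hat H-H=O_p(l_nn^{-1/4})$. By Chebyshev's inequality, \eqref{pilot}, \eqref{cont2} and \eqref{lin},
\[
\bar\psi(\tilde\beta)=\bar\psi(\beta_0)+H(\beta_0-\tilde\beta)+o_p(n^{-1/2}).
\]
Since $(I-\hat H^{-1}H)(\tilde\beta-\beta_0)=O_p(l_nn^{-5/8})$, we obtain
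\[
\hat\beta-\beta_0=H^{-1}\bar\psi(\beta_0)+o_p(n^{-1/2}).
\]
The $\psi_i(\beta_0)$ are independent, have mean $O(1/n)$, and are bounded in norm by $\sqrt{2L}=o(\sqrt n)$. Lindeberg's theorem gives the normal limit. The same bound and \eqref{cont2} give $\hat\Omega-\Omega\to_p0$, and hence $\hat\Sigma-\Sigma\to_p0$. \qed

\subsection{Proof of Corollary \ref{c:eff}}

Evaluate everything at $\beta_0$. Let $\tilde X$ have rows $\tilde X_a'$, where $\tilde X_a=X_a-\E(X_a|V_a)$. Given $V=(V_1,\dots,V_J)'$, these rows are independent, bounded and centered. Linearity and $k\ge2$ give $MX=M\tilde X$. By \eqref{rank},
\[
\E\|(I-M)\tilde X\|_F^2\le4\E\rank(I-M)=o(J).
\]
Hence $\Omega=\Omega_0+o(1)$, where $\Omega_0=\E\sum_aP_a\tilde X_a\tilde X_a'$. The matrix $\dot\Pi=(\operatorname{diag}P-PP')/\sigma_0$ depends only on $V$, so
\[
H=\E\tilde X'\dot\Pi X+o(1)=\E\tilde X'\dot\Pi\tilde X+o(1)=\Omega_0/\sigma_0+o(1).
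\]
Therefore $\Sigma=\sigma_0^2\Omega_0^{-1}+o(1)$.

The logit scores for $\beta$ and for the inverse scale are $X'(Y-P)/\sigma_0$ and $V'(Y-P)$. The first equals a constant vector times the second, plus the uncorrelated term $\tilde X'(Y-P)/\sigma_0$. Thus $\mathcal I=\E\tilde X'\dot\Pi\tilde X/\sigma_0=\Omega_0/\sigma_0^2+o(1)$. \qed

\subsection{Proof of Lemma \ref{l:interp}}

Constants in this proof depend on $(C_0,\rho,s,d)$. We build $p$ as a product, using $\mathcal N(p_1p_2)\le\mathcal N(p_1)\mathcal N(p_2)$. Finite choices are made by a fixed rule, so $p$ is measurable.

\paragraph{Step 1:} Let $E\subset[-1/2,1/2]^d$ contain $0$, and let its points be at sup-norm distance at least $\delta\in(0,1]$ from one another. We find a polynomial that equals one at $0$, vanishes on $E\setminus\{0\}$, and has degree at most $C/\delta$ and coefficient norm at most $e^{C/\delta}$.

For odd $D$, let $T_D$ be the Chebyshev polynomial of degree $D$. The polynomial
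\[
\varphi(x)=\prod_{i=1}^d\Big(\frac{T_D(x_i)}{Dx_i}\Big)^2
\]
satisfies $\varphi(0)=1$ and $0\le\varphi(x)\le\prod_i\min(1,(Dx_i)^{-2})$ on $[-1,1]^d$. Fix $x\in E$. Each half-open cube of side $\delta$ centered at a point of $x+\delta\mathbb Z^d$ contains at most one point of $E$. Thus
\[
\sum_{\tilde x\in E\setminus\{x\}}\varphi(x-\tilde x)\le\Big(1+\frac8{(D\delta)^2}\sum_{l\ge1}l^{-2}\Big)^d-1\le\frac12
\]
for a suitable odd $D\le C/\delta$. The symmetric matrix $(\varphi(x-\tilde x))_{x,\tilde x\in E}$ therefore has an inverse of $\ell_1$ operator norm at most $2$. So the prescribed values are attained by $\sum_{\tilde x}c_{\tilde x}\varphi(\cdot-\tilde x)$ with $\sum|c_{\tilde x}|\le2$. The norm bound follows because $\|T_D\|_1\le3^D$ and each translation multiplies $\|\varphi\|_1$ by at most $2^{\deg\varphi}$.

\paragraph{Step 2:} For $j\ge1$, let the $j$th shell be $\{2^{-j}<\|y\|_\infty\le2^{1-j}\}$. Put
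\[
w_j=C_12^{js},\qquad\theta_j=C_0Jw_j2^{(2-j)d},\qquad C_1=\max\big((2\rho)^s,\ 2e\,2^{2^d}\big).
\]
Then $\theta_j=CJ2^{-j(d-s)}$ decreases geometrically. Call a shell outer if $\theta_j>1$, and inner otherwise. There are at most $C(1+\log J)$ outer shells. For each of them, let $l_j$ be the power of two with $\theta_j^{1/d}\le l_j<2\theta_j^{1/d}$.

Rescale an outer shell by $x=2^{j-2}y$, so that its points satisfy $1/4<\|x\|_\infty\le1/2$. The dyadic subcubes of $[-1/2,1/2]^d$ with sides $1,1/2,\dots,1/l_j$ form a rooted tree. Choose a largest matching of the points in the shell to distinct cubes of this tree that contain them.

Classify the matched points by the side $2^{-i}$ of their cube and by the parities of its $d$ position indices. Each class, together with $0$, is $2^{-i-2}$-separated. Apply Step 1 to each class and multiply the results. As $\sum_i2^i\le2l_j$, the product has degree at most $Cl_j$ and coefficient norm at most $e^{Cl_j}$. In the variable $y$, it has $\mathcal N\le e^{Cjl_j}$.

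Regard all points in inner shells as unmatched, and let $\omega_j$ be the number of unmatched points in the $j$th shell. For each such point $\tilde y$, use the factor $1-y^{(i)}/\tilde y^{(i)}$, where $\tilde y^{(i)}$ is a coordinate of largest modulus. This factor has $\mathcal N\le\rho2^{j+1}\le w_j^{1/s}$. The product $p$ of all factors takes the required values. Since the sum of $jl_j$ over the outer shells is at most $CJ^{1/d}$,
\begin{equation}\label{cost}
\mathcal N(p)^s\le\exp(CJ^{1/d})\prod_jw_j^{\omega_j}.
\end{equation}

\paragraph{Step 3:} We bound the mean of the last product. By the deficiency form of Hall's theorem, the number of unmatched points in an outer shell is the maximum of $|\mathcal S|-|\Gamma(\mathcal S)|$ over sets $\mathcal S$ of its points. Here $\Gamma(\mathcal S)$ is the set of cubes containing a point of $\mathcal S$. This set is empty or is a subtree containing the root.

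For any such subtree $T$, including the empty one, let $N_j(T)$ count the points of the shell in the cubes of side $1/l_j$ that belong to $T$. Then
\[
w_j^{\omega_j}\le\sum_Tw_j^{N_j(T)-|T|}.
\]

If disjoint sets $A_j$ contain $N_j$ of the $J$ points, independence gives
\[
\E\prod_jw_j^{N_j}\le\exp\Big(J\sum_jw_j\PP\{y_1\in A_j\}\Big).
\]
The set defining $N_j(T)$ contributes at most $|T|\theta_j/l_j^d\le|T|$ to this exponent. The inner shells together contribute at most the sum of their $\theta_j$, which is bounded by $C$.

There are at most $(2^{2^d})^t$ subtrees with $t$ nodes, because a subtree is determined by listing the children of its nodes in breadth-first order. Summing over one subtree for each outer shell, we obtain
\[
\E\prod_jw_j^{\omega_j}\le e^C\prod_{j\text{ outer}}\sum_{t\ge0}\Big(\frac{e\,2^{2^d}}{w_j}\Big)^t\le e^C2^{C(1+\log J)}.
\]
Together with \eqref{cost}, this proves the lemma. \qed

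\subsection{Proof of Theorem \ref{t:lower}}

We use the covariates and the two slopes from Step 3 of Section~\ref{s:lip}. Let $\sigma=1$, and let $\gamma$ be uniform on $[-1,1]^q$ and independent of $W$. One alternative, drawn uniformly from $\{1,\dots,J\}$ independently of everything else, has $\xi_a=0$. The other $J-1$ have $\xi_a=-\infty$, and $\xi_0=\zeta$. With $\Lambda$ the logistic distribution function,
\[
J\Pi_a(z)=\E\big(\Lambda(v_a+r_a'\gamma-\zeta)\big|W\big).
\]
In Model 1, $\zeta$ is independent of $(W,\gamma)$ and has the Cauchy density $g(\zeta)=1/(\pi(1+\zeta^2))$. We denote the resulting right-hand side by $F(z_a)$. In Model 0, the density of $\zeta$ given $(W,\gamma)$ will be at least $g/2$. By Lemma~\ref{l:mixed}, both models satisfy the assumptions with $K$ depending only on $(B,m,q)$.

Write $Z_a=Z_a(0)$ and
\[
t_a=F(Z_a(\varepsilon e_1))-F(Z_a),
\]
so that $|t_a|\le C\varepsilon$. We choose the density in Model 0 so as to add $t_a$ to $F(Z_a)$ for every $a$, except on a rare event.

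\paragraph{Step 1:} We invert the logistic smoothing. Let $f$ be entire and real on $\R$, with $|f(w)|\le1/(2(1+|w|^2))$ for $|\operatorname{Im}w|\le\pi$. Define
\[
f^\sharp(\zeta)=\frac{f(\zeta+i\pi)-f(\zeta-i\pi)}{2\pi i}.
\]
This function is real, and $|f^\sharp|\le g/2$. By a shift of contour, its Fourier transform is $i\pi^{-1}\sinh(\pi\omega)\hat f(\omega)$, where $\hat f(\omega)=\int e^{-i\omega w}f(w)\,dw$. In particular $\int f^\sharp=0$, so $g+f^\sharp$ is a density that is at least $g/2$.

The logistic density $\Lambda'$ has Fourier transform $\pi\omega/\sinh(\pi\omega)$. Hence $\Lambda'\ast f^\sharp=f'$, and integration from $-\infty$ gives
\begin{equation}\label{invert}
\int\Lambda(w-\zeta)f^\sharp(\zeta)\,d\zeta=f(w).
\end{equation}

\paragraph{Step 2:} We construct interpolating functions that are averages of functions of $v+r'\gamma$. Fix $a$. Given $Z_a$, the points $\sin((Z_b-Z_a)/4)$ for $b\ne a$, with the sine taken coordinatewise, are independent with a common bounded density. Let $p_a$ be the polynomial of Lemma~\ref{l:interp} for these points, with $\rho=e^7$ and some $s\in(0,d)$. Let $D=\deg p_a$.

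Let $\chi$ be a $C^\infty$ probability density supported in $[-1,1]^d$. For $z=(v,r')'\in\R^d$, define
\[
Q_a(z)=p_a\Big(\sin\frac{z-Z_a}4\Big)\operatorname{Re}\Big(e^{i(D+3)(v-S_a)}\int e^{i\nu'(z-Z_a)}\chi(\nu)\,d\nu\Big).
\]
Then $Q_a(Z_b)=1\{a=b\}$.

The first factor is a sum of complex exponentials with frequencies in $[-D/4,D/4]^d$ and with coefficients of total modulus at most $\|p_a\|_1$. Consequently $Q_a(z)=\operatorname{Re}\int e^{i\nu'z}\Phi(\nu)\,d\nu$ for a smooth $\Phi$ whose derivatives of orders $0$, $1$ and $2$ are bounded by $C\|p_a\|_1$. On the support of $\Phi$, the first coordinate lies in $[3D/4+2,\,5D/4+4]$ and the others are at most $D/4+1$ in modulus.

We may therefore substitute $\nu=\lambda(1,\gamma')'$ with $\lambda\in[2,2D+4]$ and $\gamma\in[-1,1]^q$. This gives
\[
Q_a(z)=\E_\gamma f_{a,\gamma}(v+r'\gamma),\qquad
f_{a,\gamma}(w)=2^q\operatorname{Re}\int_2^{2D+4}e^{i\lambda w}\Phi(\lambda,\lambda\gamma)\lambda^q\,d\lambda
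\]
for real $w$. Writing the real part as half the sum of two conjugate integrals extends $f_{a,\gamma}$ to an entire function. Two integrations by parts show that, for $|\operatorname{Im}w|\le\pi$,
\begin{equation}\label{strip}
(1+|w|^2)|f_{a,\gamma}(w)|\le C\|p_a\|_1(D+2)^{q+1}e^{2\pi D}\le C\mathcal N(p_a).
\end{equation}

\paragraph{Step 3:} Let $f_\gamma=\sum_at_af_{a,\gamma}$. By \eqref{strip}, Step 1 applies to $f_\gamma$ on the event
\[
\mathcal E=\Big\{\max_a\mathcal N(p_a)\le c/(J\varepsilon)\Big\}.
\]
In Model 0, let the density of $\zeta$ given $(W,\gamma)$ be $g+f_\gamma^\sharp$ on $\mathcal E$, and $g$ otherwise. On $\mathcal E$, \eqref{invert} gives
\[
JP_a=F(Z_a)+\sum_bt_bQ_b(Z_a)=F(Z_a)+t_a,
\]
which is exactly the value in Model 1. Off $\mathcal E$, the two values differ by at most $C\varepsilon$. By \eqref{kl}, a union bound, Markov's inequality and Lemma~\ref{l:interp},
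\[
\mathrm{KL}\le C\varepsilon^2\,\PP(\mathcal E^c)\le\varepsilon^{2+s}\exp(C_sJ^{1/d}),
\]
where $C_s$ also depends on $s$. Take $\varepsilon=\big(2n\exp(C_sJ^{1/d})\big)^{-1/(2+s)}$, enlarging $C_s$ if necessary so that $\varepsilon\le1/2$. Choose $s<d$ with $1/(2+s)\le1/(q+3)+\eta$. The two-point argument now proves the first claim.

\paragraph{Step 4:} For $q=0$, we remove the outside option. Let $\xi_0=-\infty$. Give the randomly drawn alternative the value $\xi_a=\log(1+e^{-\zeta}\sum_be^{V_b})$, where $V_b=V_b(\beta_0)$, and give the others $\xi_a=0$. These values are exchangeable given $W$. If $|\zeta|\le1$, the probability $p_a$ of Lemma~\ref{l:mixed} for the drawn alternative is bounded away from zero and one, so that lemma still applies.

Put $F_W(v)=\E(\Lambda(v-\zeta)|W)$ and $\ell_a(V)=e^{V_a}/\sum_be^{V_b}$. Direct calculation gives
\[
JP_a=F_W(V_a)+J(1-\bar F)\ell_a(V),\qquad\bar F=\frac1J\sum_bF_W(V_b).
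\]
Let $V^1$ and $\bar F^1$ be the values in Model 1, and let $S=(S_1,\dots,S_J)'$. Repeat Steps 1--3 with
\[
t_a=F(V_a^1)-F(S_a)+J(1-\bar F^1)\big(\ell_a(V^1)-\ell_a(S)\big),
\]
which is again $O(\varepsilon)$. The last term sums to zero over $a$. On $\mathcal E$, Model 0 therefore has $\bar F=\bar F^1$, and its choice probabilities coincide with those of Model 1. Off $\mathcal E$, the values of $JP_a$ differ by $O(\varepsilon)$. The same bound on $\mathrm{KL}$ follows. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, H., H. Ichimura, J. L. Powell and P. A. Ruud (2018): ``Simple Estimators for Invertible Index Models,'' \emph{Journal of Business \& Economic Statistics}, 36, 1--10.

Altonji, J. G., and R. L. Matzkin (2005): ``Cross Section and Panel Data Estimators for Nonseparable Models with Endogenous Regressors,'' \emph{Econometrica}, 73, 1053--1102.

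Berry, S., J. Levinsohn and A. Pakes (1995): ``Automobile Prices in Market Equilibrium,'' \emph{Econometrica}, 63, 841--890.

Bonhomme, S. (2012): ``Functional Differencing,'' \emph{Econometrica}, 80, 1337--1385.

Carson, R. T., D. H. Sun and Y. Sun (2024): ``Random Utility Models with Skewed Random Components: The Smallest versus Largest Extreme Value Distribution,'' arXiv:2405.08222.

Chamberlain, G. (1986): ``Asymptotic Efficiency in Semi-Parametric Models with Censoring,'' \emph{Journal of Econometrics}, 32, 189--218.

Chang, Y., J. Y. Park and G. Yan (2025): ``Slope Consistency of Quasi-Maximum Likelihood Estimator for Binary Choice Models,'' arXiv:2505.02327.

Dhaene, G., and M. Weidner (2023): ``Approximate Functional Differencing,'' \emph{SERIEs}, 14, 379--416.

Diakonikolas, I., V. Kontonis, C. Tzamos and N. Zarifis (2020): ``Learning Halfspaces with Massart Noise under Structured Distributions,'' \emph{Conference on Learning Theory}.

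Fox, J. T. (2007): ``Semiparametric Estimation of Multinomial Discrete-Choice Models Using a Subset of Choices,'' \emph{RAND Journal of Economics}, 38, 1002--1019.

Horowitz, J. L. (1992): ``A Smoothed Maximum Score Estimator for the Binary Response Model,'' \emph{Econometrica}, 60, 505--531.

Kim, J., and D. Pollard (1990): ``Cube Root Asymptotics,'' \emph{Annals of Statistics}, 18, 191--219.

Lee, L.-F. (1995): ``Semiparametric Maximum Likelihood Estimation of Polychotomous and Sequential Choice Models,'' \emph{Journal of Econometrics}, 65, 381--428.

Liu, N., Y. Liu, Y. Sasaki and Y. Wan (2026): ``Root-$n$ Asymptotically Normal Maximum Score Estimation,'' arXiv:2604.13399.

Manski, C. F. (1975): ``Maximum Score Estimation of the Stochastic Utility Model of Choice,'' \emph{Journal of Econometrics}, 3, 205--228.

Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27, 313--333.

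McFadden, D., and K. Train (2000): ``Mixed MNL Models for Discrete Response,'' \emph{Journal of Applied Econometrics}, 15, 447--470.

Menzel, K. (2015): ``Large Matching Markets as Two-Sided Demand Systems,'' \emph{Econometrica}, 83, 897--941.

Mukherjee, D., M. Banerjee and Y. Ritov (2021): ``Optimal Linear Discriminators for the Discrete Choice Model in Growing Dimensions,'' \emph{Annals of Statistics}, 49, 3324--3357.

Nemirovski, A., A. Juditsky, G. Lan and A. Shapiro (2009): ``Robust Stochastic Approximation Approach to Stochastic Programming,'' \emph{SIAM Journal on Optimization}, 19, 1574--1609.

Robinson, P. M. (1988): ``Root-$N$-Consistent Semiparametric Regression,'' \emph{Econometrica}, 56, 931--954.

Ruud, P. A. (1983): ``Sufficient Conditions for the Consistency of Maximum Likelihood Estimation Despite Misspecification of Distribution in Multinomial Discrete Choice Models,'' \emph{Econometrica}, 51, 225--228.

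Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}. Springer.

Yan, J., and H. I. Yoo (2019): ``Semiparametric Estimation of the Random Utility Model with Rank-Ordered Choice Data,'' \emph{Journal of Econometrics}, 211, 414--438.

\endgroup
\end{document}
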